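# The Price of Playing Safely against the Hedge Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Mu showed that the optimal play against the Hedge algorithm in a repeated $2\times2$ zero-sum game is essentially periodic. This play gains $\Theta(\sqrt T)$ over the game value in $T$ stages, but loses $\Theta(T)$ to an opponent who anticipates it. We ask how much of the gain must be given up to keep the expected loss against every opponent below a given budget. In every $2\times2$ game without a dominant action, and for every budget $T^\beta$ with $\beta<1/2$, the answer is $\Theta(\ln T/\sqrt T)$ in total. We determine the leading constant. Since $\beta$ may be negative, the total risk and the total sacrifice can both tend to zero. The strategy replaces the periodic play by Kelly betting. We then prove that larger games behave differently. In Rock-Paper-Scissors, and in almost every completely mixed game with at least three actions, the sacrifice is $\Theta(\sqrt T)$ even when the budget is any fixed multiple of $\sqrt T$.

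## 1 Introduction

This paper concerns a player who believes that his opponent runs a learning algorithm, wants to exploit it optimally, and cannot rule out that the belief is wrong.

Guo and Mu [1] solved the exploitation problem for the Hedge algorithm [2] in $2\times2$ zero-sum games with rational entries and no dominant action. Their optimal play is periodic apart from a short final segment, and stays next to a path that they call the zero path. They assume that the opponent is known to use Hedge, and they use pure strategies. If the assumption fails, the opponent can answer each pure action and win a constant at every stage. The Nash strategy removes this danger, but it also removes the whole gain. It is natural to ask what lies between these two choices.

Two lines of research are related. The first studies play against a learner whose rule is trusted. Deng, Schneider and Sivan [3] compared the resulting payoff with the Stackelberg value. Guo, Mu and Yang [4] studied the myopic best response to Hedge in larger games. Assos, Dagan and Daskalakis [5] solved the continuous-time zero-sum problem and gave a condition for a gain of order $\eta T$ against Hedge with learning rate $\eta$. Su and Vlatakis-Gkaragkounis [6] extended such bounds to other regularizers. These results do not address a different opponent.

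The second line studies safety. Johanson, Zinkevich and Bowling [7] and Li et al. [8] considered the tradeoff between exploiting an opponent model and being exploited. Ganzfried and Sandholm [9] obtained safe strategies in repeated games by risking only what has already been won in expectation. In online learning, constant regret to one baseline is compatible with $\tilde O(\sqrt T)$ regret to all fixed actions [10, 11]. Müller et al. [12] proved this under bandit feedback and applied it to zero-sum games, where one can risk $O(1)$ and still win $\Omega(T)$ from a sufficiently weak opponent. Hedge is not weak in this sense. The whole gain available from it is $O(\sqrt T)$, which is within the error term of those guarantees.

The difficulty is that the optimal play earns about $T^{-1/2}$ per stage, while each realized payoff fluctuates by a constant. The total gain therefore has the same order as the total noise. A player who follows the optimal path and watches the results may notice a deviation only after it has cost him as much as he hoped to win.

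Our results are as follows. Call the smallest sacrifice against Hedge that is compatible with a given risk budget the *price of safety*.

- In $2\times2$ games the price is asymptotic to an explicit constant times $\eta\ln T$ (Theorem 4.1). It is measured against the exact optimum and is not divided by $T$. If the learner's equilibrium strategy is not uniform, the constant is the same for all budgets $T^\beta$ with $\beta\le1/6$.
- In almost every larger completely mixed game the price is $\Theta(\sqrt T)$ (Theorem 5.1). A gain of order $\sqrt T$ can still be kept (Proposition 5.1).

The state, the State Transition Triangle Graph (STTG), the zero path and the comparison of the orders $LR$ and $RL$ come from [1]. Our account is a variant of the one in [9]. The proportional bet and its relation to relative entropy are due to Kelly [13], and betting is also the basis of [11]. Splitting the payoff into a potential difference and a variance term is standard; see [5, 6]. Section 5 uses Le Cam's idea of contiguous alternatives and a second-variation argument of the kind used in periodic control [14].

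**Paper Organization**: Section 2 formulates the problem, and Section 3 develops the tools on STTG. Section 4 treats $2\times2$ games and Section 5 treats larger games. Section 6 discusses the assumptions, and Section 7 concludes.

## 2 Problem Formulation

Players X and Y repeat an $n\times n$ zero-sum game $T$ times, where $n\ge2$. The entry $a_{ij}$ of the real matrix $A$ is the loss of X and the payoff of Y. We write $a_j$ for the $j$-th column and $v$ for the game value. At stage $t$ the players simultaneously choose actions $i_t$ and $j_t$. They may randomize, given the history $\mathcal F_t$ of the earlier actions. For strategies $\sigma$ of X and $\pi$ of Y, the *surplus* of Y is
$$\mathcal U(\sigma,\pi)=\mathbb E\sum_{t=1}^T(a_{i_tj_t}-v).$$
The Hedge algorithm draws $i_t$ from the distribution
$$x_{i,t}\propto\exp\Big(-\eta\sum_{\tau<t}a_{ij_\tau}\Big),\qquad \eta=\eta_0/\sqrt T,$$
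where $\eta_0>0$ is fixed. A *path* is an action sequence $P=(j_1,\dots,j_T)$. Put
$$G(P)=\sum_{t=1}^T(x_t^\top a_{j_t}-v),\qquad G^*=\max_PG(P).$$
Then $\mathcal U(\mathrm{Hedge},\pi)=\mathbb E\,G(P)$, and $G^*$ is the surplus of the optimal play studied in [1].

A strategy $\pi$ is *$B$-safe* if $\mathcal U(\sigma,\pi)\ge-B$ for every $\sigma$. This covers opponents who know $\pi$ and imitate Hedge for as long as it suits them. The *price of safety* is
$$\Pi_T(B)=G^*-\max_{\pi\ B\text{-safe}}\mathcal U(\mathrm{Hedge},\pi).$$
We ask three questions.

(i) How large is $\Pi_T(B)$ in $2\times2$ games?

(ii) Which strategy attains it?

(iii) Does the answer persist in larger games?

We make two assumptions. First, the game is *completely mixed*: its equilibrium $(x^*,y^*)$ is unique and has full support. For $n=2$ this is the assumption of [1] that neither player has a dominant action. It gives $x^{*\top}a_j=v$ for all $j$ and $Ay^*=v\mathbf 1$. In particular, $y^*$ earns surplus zero against every opponent, so $G^*\ge0$. Second, each player observes the realized actions of the other, and not the probabilities behind them.

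Throughout, $T$ is large. The letters $c,C$ denote positive constants that do not depend on $T$ and may change from line to line. "With high probability" (w.h.p.) means that the failure probability is $O(T^{-k})$ for every $k$. We write $\ell=\ln T$ and $z^{\pm}=\max(\pm z,0)$.

## 3 Method: Stakes and Node Weights on STTG

In Sections 3 and 4, $n=2$. As in [1], X has actions $U,D$ and Y has actions $L,R$. Put
$$p=a_{11}-a_{21},\qquad q=a_{22}-a_{12},\qquad m=x_1^*-\tfrac12,\qquad \gamma=pq/8.$$
By relabeling actions we may assume that $p,q>0$ and $0\le m<1/2$. In the notation of [1], $pq=|\Delta_1\Delta_2|$.

Let $\xi_t=p$ if Y plays $L$, and $\xi_t=-q$ otherwise. Let $\varepsilon_t=1/2$ if X plays $U$, and $\varepsilon_t=-1/2$ otherwise. Then
$$a_{i_tj_t}-v=(\varepsilon_t-m)\xi_t. \tag{1}$$
A mixed action of Y is determined by its *stake* $u_t=\mathbb E[\xi_t\mid\mathcal F_t]\in[-q,p]$. The stake $0$ corresponds to $y^*$.

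The *state* is defined by $s_1=0$ and $s_{t+1}=s_t-\xi_t$. Its possible values at time $t$ are spaced $p+q$ apart and form row $t$ of STTG. The *zero path* $(s_t^0)$ plays $L$ when $s\ge0$ and $R$ when $s<0$. Thus $s^0_t$ is the unique node of row $t$ in $[-p,q)$.

Against Hedge,
$$\mathbb E[\varepsilon_t\mid\mathcal F_t]=e_t:=e(s_t),\qquad e(s)=\tfrac12\tanh(\eta s/2).$$
Differentiation gives
$$e'=\eta(\tfrac14-e^2),\qquad |e''|\le\eta e',\qquad |e'''|\le\eta^2e'. \tag{2}$$
Let $F(s)=\eta^{-1}\ln\cosh(\eta s/2)$ and $h(s)=F(s)-ms$. Then $F'=e$, and
$$0\le F(s)\le\min\{\eta s^2/8,\ |s|/2\},\qquad h(s)\ge(\tfrac12-m)|s|-\eta^{-1}\ln2. \tag{3}$$

**Lemma 3.1.** *For every path and all $1\le a\le b\le T+1$,*
$$\sum_{a\le t<b}e_t\xi_t=F(s_a)-F(s_b)+\gamma\eta\sum_{a\le t<b}(1-4e_t^2)+O(1).$$
*In particular, $G(P)=-h(s_{T+1})+\gamma\eta\sum_{t\le T}(1-4e_t^2)+O(1)$.*

*Proof.* Taylor's formula gives $e(s)\xi=F(s)-F(s-\xi)+\frac12e'(s)\xi^2+O(\eta^2)$. Substitute $\xi^2=pq+(p-q)\xi$ and $e'(s)\xi=e(s)-e(s-\xi)+O(\eta^2)$, and sum. The differences of $e$ telescope to $O(1)$, and $\eta^2T=O(1)$. ∎

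**Corollary 3.1.** *Suppose X uses Hedge, and let $Z_{t+1}=Z_t+\varepsilon_tu_t$. Consider a period between two stopping times, at most $T+1$, on which $Z_t$ stays in an interval of length $\lambda\ge1$, $F(s_t)\le\lambda$ and $|e_t|\le1/4$, endpoints included. From any moment in the period, its remaining duration has conditional mean at most $C\lambda/\eta$, where $C$ depends only on $A$ and $\eta_0$. Its duration is $O(\ell^2\lambda/\eta)$ w.h.p.*

*Proof.* The variables $\varepsilon_tu_t$ and $e_t\xi_t$ have the same conditional mean. If $N$ is the remaining duration, optional stopping and Lemma 3.1 give $\lambda\ge-\lambda+\frac34\gamma\eta\,\mathbb EN-C$. For the last claim, apply Markov's inequality to $\lceil\ell^2\rceil$ successive blocks. ∎

The next lemma shows that $\sum e_t^2$ measures how far a path falls short of the optimum.

**Lemma 3.2.** *(i) Every path satisfies*
$$G^*-G(P)\ge4\gamma\eta J-C\eta(1+\sqrt J),\qquad J=\sum_{t\le T/2}e_t^2.$$

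*(ii) There are a time $t^\sharp=T-O(\sqrt T)$ and an action with the following property. Every path that has $s_{t^\sharp}=s^0_{t^\sharp}$ and then repeats this action to the end satisfies*
$$G^*-G(P)\le4\gamma\eta J'+C\eta(1+\sqrt{J'}),\qquad J'=\sum_{t<t^\sharp}e_t^2.$$
*If $m=0$, this final run has length $O(T^{1/4})$. If $m>0$, its first $k$ stages earn surplus at least $ck$ against Hedge, for every $k$.*

*Proof.* From state $s$, the payoff of $LR$ minus that of $RL$ is
$$d(s)=(p+q)e(s)-qe(s-p)-pe(s+q).$$
By (2), $e'$ changes by a factor $1+O(\eta)$ over bounded distances. Taylor's formula therefore gives
$$d(s)=\tfrac{pq}2\big(e'(s-p)-e'(s+q)\big)+O\big(\eta^2(e(s+q)-e(s-p))\big).$$
For $2\le t\le T$, define weights on row $t$ by $g_t(s^0_t)=0$ and $g_t(s-p)-g_t(s+q)=d(s)$, where $s$ ranges over row $t-1$. Exchanging two adjacent actions leaves $G(P)-\sum_tg_t(s_t)$ unchanged. This quantity thus depends only on the endpoint of $P$. Telescoping along a row gives
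$$g_t(a)-g_t(b)=4\gamma\eta\big(e(b)^2-e(a)^2\big)+O\big(\eta^2|e(b)-e(a)|\big).$$
Since $e(s_t^0)=O(\eta)$, we obtain
$$-g_t(b)=4\gamma\eta\,e(b)^2+O(\eta^2|e(b)|+\eta^3). \tag{4}$$
If $a$ lies between $s^0_t$ and $b$, and $\delta=|e(b)-e(a)|$, we also obtain
$$g_t(a)-g_t(b)\ge4\gamma\eta\delta^2-C\eta^2\delta\ge-C\eta^3. \tag{5}$$

For a terminal node $z$, let $P_z$ follow the zero path and then reach $z$ by one run, of length $O(|z|+1)$. Explicitly, its states are $\max\{s_t^0,\ z-q(T+1-t)\}$ if $z\ge s^0_{T+1}$, and $\min\{s_t^0,\ z+p(T+1-t)\}$ otherwise. At each time, $P_z$ lies between the zero path and any other path ending at $z$.

(i) Let $P$ end at $z$. If $|z|\le c_0T$ for a small constant $c_0$, the run of $P_z$ starts after $T/2$. Compare $P$ with $P_z$, using (4) for $t\le T/2$ and (5) afterwards. The claim follows from $\sum_{t\le T/2}|e_t|\le\sqrt{TJ}$. If $|z|>c_0T$, then Lemma 3.1 and (3) give $G(P)\le-cT$, and the claim follows from $\eta J=O(\sqrt T)$.

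(ii) Let $z$ be the endpoint of an optimal path, and let $t^\sharp$ be the start of the run of $P_z$. By (5), $G(P_z)\ge G^*-C\eta$. Comparing $P$ with $P_z$ by (4) gives the inequality.

It remains to locate $z$. The convex function $h$ is minimized at the point $s^*=O(1/\eta)$ where $e(s^*)=m$. Take a terminal node $z'=s^*+O(1)$. Lemma 3.1 gives
$$\gamma\eta T-h(s^*)-C\le G(P_{z'})\le G^*\le\gamma\eta T-h(z)+C.$$
Since $h''\ge c\eta$ within distance $1/\eta$ of $s^*$, we get $|z-s^*|=O(T^{1/4})$. This proves the claims about the length of the run, as $s^*=0$ when $m=0$.

If $m>0$, the run consists of $R$. By convexity, its first $k$ stages earn at least $h(s_{t^\sharp})-h(s_{t^\sharp}+kq)$. This expression is concave in $k$ and vanishes at $k=0$. At the end of the run it is at least $c/\eta$, and there $k\le C/\eta$. Hence it is at least $ck$ throughout. ∎

## 4 Main Results I: the Price of Safety in $2\times2$ Games

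**Theorem 4.1.** *Fix a completely mixed $2\times2$ game and a real number $\beta<1/2$. Let*
$$\beta^*=\begin{cases}\beta,&\text{if }x^*=(\frac12,\frac12),\\ \max\{\beta,\frac16\},&\text{otherwise.}\end{cases}$$
*Then*
$$\Pi_T(T^\beta)=\frac{|\Delta_1\Delta_2|}{4}\Big(\frac12-\beta^*+o(1)\Big)\,\eta\ln T.$$

The proof is organized around the quantity $2\sum e_t^2$. By Lemma 3.2, each unit of it costs $2\gamma\eta$. Up to a small error, it is also the largest possible growth of the logarithm of Y's capital. That capital must grow from about $T^{\beta^*}$ to about $T^{1/2}$. Lemmas 4.1 and 4.2 achieve this growth efficiently, and Lemma 4.3 shows that it cannot be avoided.

### 4.1 A Safe Strategy

Let $B=T^\beta$. Player Y keeps an *account*
$$\rho_1=B,\qquad \rho_{t+1}=\rho_t+\varepsilon_tu_t-m\xi_t. \tag{6}$$
During a short opening, described in Lemma 4.2, the term $m\xi_t$ is replaced by $mu_t$. We call $Z_t=\rho_t-ms_t$ the *capital*. Outside the opening, $Z_{t+1}=Z_t+\varepsilon_tu_t$.

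The strategy has a *safeguard*: if some outcome of the prescribed stage would make $\rho$ negative, Y freezes the account and plays $y^*$ to the end. By (1), each increment of $\rho$ has the same conditional mean as the stage surplus, whatever X does. Hence
$$\mathcal U(\sigma,\pi)=\mathbb E\rho_{T+1}-B\ge-B\quad\text{for every }\sigma.$$
It remains to study the play against Hedge. We do this with the safeguard switched off, and show that w.h.p. it would never have been used. It is not used when $\rho_t\ge\bar\Delta:=\max(p,q)$.

We say that Y *borrows* if $m>0$ and $\beta\le1/6$. In that case we replace $B$ by $\min(B,1)$, which only makes the strategy safer. Put $K=\eta^{-1/3}$, $k_1=\lceil\sqrt\ell\,\rceil$, and
$$M=\begin{cases}\max\{B,T^{2/5}\},&m=0,\\ B,&m>0,\ \beta>1/6,\\ 2^{k_1}K,&\text{Y borrows},\end{cases}\qquad S=\frac M\ell,\qquad f=\frac M{\ell^2}.$$
In each case, both $\eta M^3$ and $\sqrt T/M$ exceed every power of $\ell$. Let $t^\flat=t^\sharp-\lceil S/\min(p,q)\rceil-1$, and let $\operatorname{clip}$ denote projection onto $[-q,p]$.

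**Phase 1.** If Y borrows, he raises the capital to $M$ as in Lemma 4.2, finishing at a time $\tau_0$. Otherwise this phase is empty and $\tau_0=1$.

**Phase 2.** For $\tau_0\le t<t^\flat$, Y uses the Kelly stake
$$u_t=\operatorname{clip}(4e_tw_t),\qquad w_t=\begin{cases}Z_t,&t<\tau_1,\\ \max\{Z_t-M/2,\ f\},&t\ge\tau_1.\end{cases}$$
Here $\tau_1$ is the first time $t\ge\tau_0$ with $Z_t\ge M$, capped at $t^\flat$. Note that $\tau_1>\tau_0$ only if $m=0$ and $B<M=T^{2/5}$.

**Phase 3.** For $t^\flat\le t<t^\sharp$, Y plays $L$ if $s_t\ge0$ and $R$ otherwise. He then plays the final run of Lemma 3.2.

**Lemma 4.1.** *If Y borrows, condition on a history with $\tau_0\le T/2$, $M\le Z_{\tau_0}\le2M$ and $|s_{\tau_0}|\le CK$. In all cases,*
$$2\,\mathbb E\sum_{\tau_0\le t<t^\sharp}e_t^2\le\big(\tfrac12-\beta^*+o(1)\big)\ell.$$
*Moreover, w.h.p. $s_{t^\sharp}=s^0_{t^\sharp}$ and the safeguard is not used in Phases 2 and 3.*

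*Proof.* Call a stage of Phase 2 *free* if its stake is not clipped. Call all other stages in $[\tau_0,t^\sharp)$ *forced*. At every stage in this interval $u_ts_t\ge0$. At a forced stage Y plays the pure action that moves the state towards $0$.

**Step 1: free stages.** Before $\tau_1$, a free stage multiplies $Z_t$ by $1\pm2e_t>0$. The conditional mean increment of $\ln Z_t$ is then
$$I(e_t):=(\tfrac12+e_t)\ln(1+2e_t)+(\tfrac12-e_t)\ln(1-2e_t)\ge2e_t^2.$$
At a clipped stage it is nonnegative, by concavity in the stake. So the free stages before $\tau_1$ contribute at most $\ln(2M/Z_{\tau_0})$ to $2\,\mathbb E\sum e_t^2$.

After $\tau_1$, use the increasing concave function
$$\varphi(z)=\begin{cases}\ln(z-M/2),&z\ge M/2+f,\\ \ln f+1-\exp\big((M/2+f-z)/f\big),&\text{otherwise.}\end{cases}$$
At $z=Z_t$ it satisfies $\varphi''=-\varphi'/w_t$ and $w_t\varphi'\ge1$. Over one step, $\varphi''$ changes by a factor $1+O(1/f)$. Hence the conditional mean increment of $\varphi(Z_t)$ is
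$$\varphi'(Z_t)\Big(e_tu_t-(1+O(1/f))\frac{u_t^2}{8w_t}\Big).$$
This is nonnegative, and it is at least $(2-o(1))e_t^2$ at a free stage.

Lemma 3.1 and (3) give $\mathbb E[Z_{t^\flat}\mid\mathcal F_{\tau_1}]\le C\sqrt T+|s_{\tau_1}|$. Since $u_ts_t\ge0$, we have $\mathbb Es_{\tau_1}^2\le CT$. Also $\varphi(Z_{\tau_1})\ge\ln(M/2)$ when $\tau_1<t^\flat$. By Jensen's inequality, the total expected increase of $\varphi$ is at most $\ln(C\sqrt T/M)$. Adding the two parts and using $Z_{\tau_0}\ge cT^{\beta^*}$ yields
$$2\,\mathbb E\sum_{\rm free}e_t^2\le\big(\tfrac12-\beta^*+o(1)\big)\ell. \tag{7}$$

**Step 2: forced stages.** Let $\Psi(s)=\int_0^{|s|}e(r)^2\,dr$. Then $|\Psi''|\le\eta|e|/2$ and $\Psi(s_{\tau_0})=O(1)$. The conditional mean increment of $\Psi(s_t)$ is at most
$$-\min(p,q)\,e_t^2\,\mathbf 1\{t\text{ is forced}\}+C\eta(|e_t|+\eta).$$
Put $E=\mathbb E\sum_{\tau_0\le t<t^\sharp}e_t^2$. Summing, and using $\Psi\ge0$ and the Cauchy–Schwarz inequality, gives $\mathbb E\sum_{\rm forced}e_t^2\le C(1+\sqrt E)$. Together with (7), this shows that $E=O(\ell)$ and proves the first claim.

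**Step 3: reaching $M$.** Suppose $\tau_1>\tau_0$, so that $m=0$ and $M=T^{2/5}$. Before $\tau_1$ the account equals $Z_t$ and stays positive under every outcome. At a free stage,
$$\mathbb E\big[(Z_t/Z_{t+1})^{1/2}\mid\mathcal F_t\big]=\tfrac12\big(\sqrt{1+2e_t}+\sqrt{1-2e_t}\big)\le\exp(-e_t^2/2).$$
At a clipped stage this expectation is at most $1$, by convexity. By the supermartingale inequality, the sum of $e_t^2$ over the free stages before $\tau_1$ exceeds $\ell^2$ with probability at most $(2M/B)^{1/2}\exp(-\ell^2/2)$.

For $|s_t|$ to reach $S/2$, there must be $cS$ free stages with $|s_t|\ge S/4$. These would contribute $c\eta^2S^3\gg\ell^2$. So w.h.p. $|s_t|<S/2$ up to $\tau_1$. Apply Corollary 3.1 with $\lambda=2M$, stopping at $\tau_1$ or when $|s_t|\ge S/2$. It gives $\tau_1=O(\ell^2M/\eta)=o(T)$ w.h.p.

**Step 4: after $\tau_1$.** While $w_t=f$, we have $|u_t|\le4|e_t|f$ and $e_tu_t\ge0$. By Hoeffding's lemma, $\exp(-2Z_t/f)$ is then a supermartingale. So an excursion of $Z_t$ below $M/2+f$ reaches $M/4$ with probability at most $\exp(-\ell^2/2)$.

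While $|s_t|\ge S/2$, the state has drift at least $\mu=c\min\{1,\eta Sf\}$ towards $0$. By the same argument, an excursion of $|s_t|$ above $S/2$ reaches $S$ with probability at most $\exp(-c\mu S)\le\exp(-\ell^2)$.

There are at most $T$ excursions of each kind. Hence w.h.p. $Z_t\ge M/4$, $|s_t|\le S$ and $\rho_t\ge M/5$ on $[\tau_1,t^\flat]$.

Phase 3 then brings the state into $[-p,q)$ and keeps it there, so $s_{t^\sharp}=s^0_{t^\sharp}$. This changes the account by $O(S)=o(M)$. If $m=0$, the final run changes it by $O(T^{1/4})=o(M)$. If $m>0$, the first $k$ increments in the run are bounded and independent, with total mean at least $ck$. By Hoeffding's inequality, the run ever lowers the account by $M/7$ with probability at most $T\exp(-cM)$. ∎

When $m>0$, raising the state by $s$ puts $ms$ into the account, and lowering it takes this amount out again. So Y can take a loan. Holding a loan of size $K$ for the $K/\eta$ stages needed to earn it back adds about $\eta K^3$ to $\sum e_t^2$. This explains the choice $K=\eta^{-1/3}$ and the exponent $1/6$.

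**Lemma 4.2.** *If Y borrows, Phase 1 can be defined so that the expected sum of $e_t^2$ over its stages is $O(\sqrt\ell)$. W.h.p. it does not use the safeguard and ends with $\tau_0\le T/2$, $M\le Z_{\tau_0}\le2M$ and $|s_{\tau_0}|\le CK$.*

*Proof.* **Step 1: confining the state with small stakes.** Let $\chi=4\bar\Delta^2$. For large $\delta$, define
$$b_\delta(y)=\operatorname{clip}\big(\tfrac\chi\delta\tan\tfrac y\delta\big)\quad\text{for }|y|<\pi\delta/2,$$
and extend it by $p$ on the right and by $-q$ on the left. Suppose $u_t=b_\delta(s_t-\bar s)$. Then the *band* $[\bar s-2\delta,\bar s+2\delta]$ is invariant. From outside, the state approaches the band monotonically at speed at least $\min(p,q)$.

Put $H=\chi^2/\delta^2+b_\delta^2$. Almost everywhere $0\le b_\delta'\le H/\chi$, so $|H'|\le2\bar\Delta H/\chi$. Thus $H$ changes by a factor less than $2$ over one step. Consequently the conditional mean increment of $\int_0^{s_t-\bar s}b_\delta$ is at most
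$$-u_t^2+\frac H4=-\frac34u_t^2+\frac{\chi^2}{4\delta^2}.$$
This integral lies between $0$ and $\bar\Delta|s_t-\bar s|$. Over a period of duration $N$ that starts at state $s$ and ends at a stopping time, we obtain
$$\mathbb E\sum u_t^2\le\frac{\chi^2}{3\delta^2}\,\mathbb EN+\frac43\bar\Delta|s-\bar s|. \tag{8}$$

**Step 2: levels.** Let $\Lambda\ge1$ be a constant, chosen below. For each integer $k$, put
$$z_k=\begin{cases}2^kK,&k\ge0,\\(k+1)K,&k\le0,\end{cases}\qquad \lambda_k=2^{k^+}K,$$
$$\delta_k=\frac{\Lambda}{\sqrt{\eta\lambda_k}}=\Lambda K2^{-k^+/2},\qquad \bar s_k=\Big(2\Lambda K+\frac{K-z_{k-2}}m\Big)^+.$$
The centers $\bar s_k$ are nonincreasing, vanish for $k$ above a constant, and satisfy $|\bar s_{k+1}-\bar s_k|\le CK$.

An *epoch at level $k$* uses $u_t=b_{\delta_k}(s_t-\bar s_k)$ until $Z_t\ge z_{k+1}$ or $Z_t\le z_{k-1}$. The next epoch is at the level reached. Phase 1 consists of an opening followed by epochs starting at level $-1$. It ends when level $k_1$ is reached.

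We declare *failure* if the opening does not finish as described in Step 3, if an epoch ends with the state outside its band, if the level falls below $-\ell^2$, or if time $\lfloor T/2\rfloor$ is reached. On failure, Phase 1 stops and Y plays $y^*$ to the end.

**Step 3: the opening.** Use $u_t=-q\rho_t/(m\bar s_{-1})$ until $\rho_t\ge m\bar s_{-1}$. Here $\bar s_{-1}=\Theta(K)$. The modified account satisfies
$$\rho_{t+1}=\rho_t\Big(1+\frac{q(m-\varepsilon_t)}{m\bar s_{-1}}\Big)>0.$$
During the first $T^{1/5}$ stages, $e_t=O(T^{-3/10})$. So the increments of $\ln\rho_t$ are $O(1/K)$ and have conditional mean at least $c/K$. Since $T^{1/5}/K\gg\ell$, Azuma's inequality shows that w.h.p. the opening ends within $T^{1/5}$ stages.

During the opening, $Z_t=B+\sum_{\tau<t}\big(\varepsilon_\tau u_\tau+m(\xi_\tau-u_\tau)\big)$. Azuma's inequality therefore also gives $|Z_t|\le T^{1/9}=o(K)$ w.h.p. So the opening ends with $Z_t=z_{-1}+o(K)$ and $s_t=(\rho_t-Z_t)/m=\bar s_{-1}+o(K)$, inside the first band. Its at most $T^{1/5}$ stages add $o(1)$ to $\sum e_t^2$.

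**Step 4: one epoch.** Before failure, an epoch at level $k$ starts with capital $z_k+o(K)$ and with the state in the band of level $k-1$, $k$ or $k+1$. Throughout the epoch,
$$\rho_t\ge z_{k-1}-C+m(\bar s_{k+1}-2\Lambda K)\ge K-C,$$
so the safeguard is not used. Also $|s_t|\le CK(1+k^-)2^{-k^+/2}$, which makes $F(s_t)$ and $e_t$ both $o(1)$. By Corollary 3.1, the duration $N$ has mean at most $C_0\lambda_k/\eta$, with $C_0$ independent of $\Lambda$. Since $\eta K^3=1$, this and (8) give
$$\mathbb E\sum e_t^2\le C(1+k^-)^2,\qquad \mathbb E\sum u_t^2\le\frac{C_0\chi^2}{3\Lambda^2}\lambda_k^2+O(K). \tag{9}$$

By Lemma 3.1, $\sum e_t\xi_t\ge-C$ over the epoch. So the change in capital is at least $\sum(\varepsilon_tu_t-e_t\xi_t)-C$. This sum is a martingale whose increments have second moment at most $u_t^2/2+Ce_t^2$. Since $z_k-z_{k-1}\ge\lambda_k/2$, a downward exit requires the sum to end below $-\lambda_k/3$. By (9) and Chebyshev's inequality, we can fix $\Lambda$ so that this has conditional probability at most $1/10$.

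The state enters the band within $CK$ stages. By Azuma's inequality, the capital moves by $K/2$ within that time with probability at most $\exp(-cK)$. Hence w.h.p. no epoch ends before the state has entered its band.

**Step 5: the sequence of epochs.** Assign weight $3^{-k}$ to an epoch at level $k$, and weight $0$ once Phase 1 has stopped. From one epoch to the next, the expected weight shrinks by a factor at most $\frac1{10}\cdot3+\frac9{10}\cdot\frac13=\frac35$. Number the epochs from $0$. Then epoch $i$ exists and has level at most $k$ with probability at most $3^{k+1}(3/5)^i$.

It follows that the expected number of epochs is $O(k_1)$, and that the expected number at a level $k<0$ is $O(3^k)$. With (9), this gives the bound $O(\sqrt\ell)$. It also follows that w.h.p. there are at most $\ell^2$ epochs and the level never falls below $-\ell^2$. By Corollary 3.1, their total duration is w.h.p. $O(\ell^4M/\eta)=o(T)$. So w.h.p. there is no failure, and the last epoch ends with the stated values of capital and state. ∎

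### 4.2 The Matching Lower Bound

**Lemma 4.3.** *Against Hedge, every $T^\beta$-safe strategy satisfies*
$$2\,\mathbb EJ\ge\big(\tfrac12-\beta^*-o(1)\big)\ell,\qquad J=\sum_{t\le T/2}e_t^2.$$

*Proof.* We may assume that $\mathbb EJ\le C\ell$. For each history before stage $t$, let $r_t$ be the largest expected loss, relative to the value, that X can inflict in the remaining stages. Then $r_1\le T^\beta$. Also $r_t\ge0$, because X can play $x^*$. By (1), for both values of $\varepsilon_t$,
$$\mathbb E[r_{t+1}\mid\mathcal F_t,\varepsilon_t]\le r_t+(\varepsilon_t-m)u_t.$$
Putting $W_t=r_t-ms_t$, we get
$$\mathbb E[W_{t+1}\mid\mathcal F_t,\varepsilon_t]\le W_t+\varepsilon_tu_t. \tag{10}$$

Fix $0<\theta<1/6$ with $\beta^*+4\theta<1/2$, and put
$$K_0=T^{\beta^*+3\theta},\qquad M_0=T^{1/2-\theta},\qquad S_0=T^{1/3+\theta}.$$
Let $\tau$ be the first time at which $W_t\ge M_0$, or $W_t<-K_0$, or $|s_t|\ge S_0$, or $t=\lfloor T/4\rfloor$. We first show that each of the last three alternatives has probability $o(1)$ against Hedge.

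**Step 1: the state stays small.** Reaching $|s_t|\ge S_0$ forces $J\ge c\eta^2S_0^3\ge cT^{3\theta}$. By Markov's inequality this has probability $o(1)$.

**Step 2: large debts are rare.** Let $\zeta=-W_\tau\mathbf 1\{W_\tau<-K_0\}$. We claim that $\mathbb E\zeta=o(K_0)$. If $m=0$, then $W_t\ge0$ and $\zeta=0$.

If $m>0$, then $K_0\ge T^{1/6+3\theta}$, so $F(s_\tau)=O(\eta S_0^2)=o(K_0)$. For $k\le K_0/(4\gamma\eta)$ we have $\tau+k\le T/2$. By $r_t\ge0$, (10) and Lemma 3.1,
$$\mathbb E[h(s_{\tau+k})\mid\mathcal F_\tau]\le\mathbb E[W_{\tau+k}+F(s_{\tau+k})\mid\mathcal F_\tau]\le W_\tau+F(s_\tau)+\gamma\eta k+C.$$
When $\zeta>0$, the right side is at most $-\zeta/2$. By (3),
$$h(s)\ge-\min\{m|s|,\ \eta^{-1}\ln2\}\ge-C|e(s)|/\eta.$$
Jensen's inequality then gives $\mathbb E[e_{\tau+k}^2\mid\mathcal F_\tau]\ge c\eta^2\zeta^2$. Summing over $k$ and using $\zeta^2\ge K_0\zeta$ yields $C\ell\ge c\eta K_0^2\,\mathbb E\zeta$. Since $\eta K_0^3\ge cT^{9\theta}$, the claim follows.

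In particular, $\mathbb P(W_\tau<-K_0)=o(1)$ and $\mathbb EW_\tau^-\le2K_0$.

**Step 3: time does not run out.** Define $\psi$ by $\psi(0)=0$, with $\psi'=1$ below $-2M_0$, $\psi'=0$ above $2M_0$, and $\psi'$ affine in between. It is concave and nondecreasing. For $t<\tau$, (10) and Jensen's inequality bound the conditional mean increment of $\psi(W_t)$ by
$$|e_tu_t|-\frac{u_t^2}{32M_0}\le32M_0e_t^2-|e_tu_t|.$$
Since $\psi(W_1)\le T^\beta$ and $\psi(w)\ge-w^-$, we get $\mathbb E\sum_{t<\tau}|e_tu_t|=O(M_0\ell)$. On the other hand, Lemma 3.1 gives
$$\mathbb E\sum_{t<\tau}e_tu_t\ge\gamma\eta\,\mathbb E\tau-O(\eta S_0^2).$$
Hence $\mathbb E\tau=O(M_0\ell/\eta+S_0^2)=o(T)$. Together with Steps 1 and 2, this shows that $\mathbb P(W_\tau\ge M_0)=1-o(1)$.

**Step 4: the cost of growth.** Let $\phi(w)=\ln(3+w/K_0)$ for $w\ge-2K_0$, continued by its tangent line below $-2K_0$. For $t<\tau$ we have $W_t\pm u_t/2\ge-2K_0$. If $m>0$, this holds because $K_0\to\infty$. If $m=0$, it follows from (10) and $W_{t+1}\ge0$. So the conditional mean increment of $\phi(W_t)$ is at most
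$$\max_{|b|<1}\big\{(\tfrac12+e_t)\ln(1+b)+(\tfrac12-e_t)\ln(1-b)\big\}=I(e_t)=(2+o(1))e_t^2,$$
where we used $|e_t|\le\eta S_0=o(1)$. Since $\phi(W_1)\le\ln4$ and $\phi(w)\ge-w^-/K_0$,
$$(2+o(1))\,\mathbb EJ\ge(1-o(1))\ln(M_0/K_0)-C=\big(\tfrac12-\beta^*-4\theta-o(1)\big)\ell.$$
As $\theta$ is arbitrarily small, the lemma follows. ∎

*Proof of Theorem 4.1.* Take expectations in Lemma 3.2(i), use $\mathbb E\sqrt J\le\sqrt{\mathbb EJ}$, and apply Lemma 4.3. This gives
$$\Pi_T(T^\beta)\ge2\gamma\eta\big(\tfrac12-\beta^*-o(1)\big)\ell.$$
The strategy of Section 4.1 is $T^\beta$-safe. By Lemmas 4.1 and 4.2, w.h.p. it produces a path to which Lemma 3.2(ii) applies. On the remaining event the shortfall is $O(T)$, which contributes $o(\eta)$ in expectation. The bounds on $\mathbb E\sum e_t^2$ in the two lemmas then give the matching upper bound. Finally, $2\gamma=|\Delta_1\Delta_2|/4$. ∎

**Example 4.1.** The game $A=\begin{pmatrix}1&0\\-1&3\end{pmatrix}$ of [1] has $|\Delta_1\Delta_2|=6$ and $x^*=(4/5,1/5)$. Its price of safety is $(\frac12+o(1))\eta\ln T$ for each of the budgets $T^{1/6}$, $1$ and $T^{-100}$. For Matching Pennies with payoffs $\pm1$, the price is $(\frac12-\beta+o(1))\eta\ln T$, so the constant keeps growing as the budget shrinks.

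## 5 Main Results II: Games with More Actions

We return to $n\times n$ games. For a distribution $x$, let $\operatorname{Var}_x(a)$ be the variance of the vector $a$ under $x$, and put
$$\kappa_x(a,b,d)=\sum_ix_i(a_i-x^\top a)(b_i-x^\top b)(d_i-x^\top d).$$
For columns $a_j,a_k$ of $A$, define
$$\omega_{jk}(x)=\kappa_x(a_j,a_j,a_k)-\kappa_x(a_j,a_k,a_k).$$
Exchanging the adjacent actions $j$ and $k$ changes the payoff against Hedge by $\pm\frac12\eta^2\omega_{jk}(x)+O(\eta^3)$. So $\omega$ extends the comparison of $LR$ with $RL$. Call the game *twisted* if the functions $\omega_{jk}$ have no common zero in the open simplex. No $2\times2$ game is twisted, since $\omega_{12}(\frac12,\frac12)=0$.

**Theorem 5.1.** *(i) In a twisted completely mixed game, $\Pi_T(B_0\sqrt T)=\Theta(\sqrt T)$ for every constant $B_0\ge0$.*

*(ii) For each $n\ge3$, all completely mixed $n\times n$ games outside the zero set of a nonzero polynomial are twisted. Rock-Paper-Scissors is twisted.*

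The proof compares two estimates of $G^*$. If safety were cheap, the optimal rate of gain could be obtained by holding Hedge at one interior point (Lemma 5.2). In a twisted game, a small loop through that point does better (Lemma 5.1).

Let $\Phi(x)=\sum_ix_i^*\ln(x_i^*/x_i)\ge0$ and $V(x)=\sum_jy_j^*\operatorname{Var}_x(a_j)$. The function $V$ is concave. The update of Hedge gives
$$\Phi(x_{t+1})-\Phi(x_t)=\eta v+\ln\sum_ix_{i,t}\exp(-\eta a_{ij_t}).$$
Expanding in $\eta$ and summing, we obtain for every path
$$\sum_{\tau<t}(x_\tau^\top a_{j_\tau}-v)=\frac{\Phi(x_1)-\Phi(x_t)}\eta+\frac\eta2\sum_{\tau<t}\operatorname{Var}_{x_\tau}(a_{j_\tau})+O(1). \tag{11}$$
In particular $G^*=O(\sqrt T)$. Define the bounded sequence
$$\Gamma_T=\frac{2}{\eta T}\Big(G^*-\frac{\Phi(x_1)}\eta\Big).$$

We use two consequences of complete mixing. The columns of $A$ together with $\mathbf 1$ span $\mathbb R^n$, since otherwise $x^*$ could be perturbed. The map $z\mapsto Az$ is injective on $\mathbf 1^\perp$, since otherwise $y^*$ could be perturbed. It therefore maps $\mathbf 1^\perp$ onto $(x^*)^\perp$.

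**Lemma 5.1.** *If $\bar x$ is interior and some $\omega_{jk}(\bar x)\ne0$, then $\liminf_T\Gamma_T>V(\bar x)$.*

*Proof.* First work in continuous time, where playing $j$ for time $\theta$ multiplies $x_i$ by $\exp(-\theta a_{ij})$, up to normalization. Along this flow the derivative of $\operatorname{Var}_x(a_k)$ is $-\kappa_x(a_j,a_k,a_k)$.

Fix an order of the actions. Starting at $\bar x$, play each $j$ in turn for time $\lambda y_j^*$. This is a closed loop, because $Ay^*=v\mathbf 1$. The integral over the loop of the variance of the action being played is $\lambda V(\bar x)-\lambda^2Q+O(\lambda^3)$, where
$$Q=\sum_{j\text{ before }k}y_j^*y_k^*\kappa_{\bar x}(a_j,a_k,a_k)+\frac12\sum_k(y_k^*)^2\kappa_{\bar x}(a_k,a_k,a_k).$$
The values of $Q$ for an order and its reverse sum to $\sum_ky_k^*\kappa_{\bar x}(Ay^*,a_k,a_k)=0$. Exchanging adjacent actions $j,k$ changes $Q$ by $\pm y_j^*y_k^*\omega_{jk}(\bar x)$. So some order has $Q<0$. For a small fixed $\lambda$, its loop has average variance $V(\bar x)+\delta$ with $\delta>0$.

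Modulo $\mathbf 1$, every vector is a nonnegative combination of the columns, since a multiple of $y^*$ can be added to the coefficients. So any interior point can be reached from any other in finite time. On $[0,\eta T]$, move from $x_1$ to $\bar x$, repeat the loop, move to $x^*$, and fill the remaining time with $y^*$. All but $O(1)$ of the time can be spent on complete loops.

Convert this schedule into a path, with each stage representing time $\eta$. At each stage choose the action whose count is furthest behind the schedule at the end of that stage. The deficits stay above $-1$ and sum to zero, so they are bounded. Hence the path stays within $O(\eta)$ of the continuous trajectory, and $\Phi(x_{T+1})=O(\eta)$. The variances are Lipschitz along the trajectory, so summation by parts gives
$$\sum_t\operatorname{Var}_{x_t}(a_{j_t})=T(V(\bar x)+\delta)+O(\sqrt T).$$
Now apply (11). ∎

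**Lemma 5.2.** *If $\liminf_T\Pi_T(B_0\sqrt T)/\sqrt T=0$, then $\liminf_T\Gamma_T\le V(\bar x)$ for some interior point $\bar x$.*

*Proof.* Take a sequence of horizons and $B_0\sqrt T$-safe strategies with shortfall $o(\sqrt T)$. Let $y_t$ be Y's mixed action, and let $\mathbb P$ be the law of play against Hedge.

Fix $\lambda\ge1$ and put $\alpha=\lambda/\sqrt T$. Consider the opponent who computes the Hedge distribution $x_t$ but plays $i$ with probability
$$x_{i,t}\Big(1-\alpha\big((Ay_t)_i-x_t^\top Ay_t\big)\Big).$$
For large $T$ this is a distribution. It lowers Y's expected stage payoff by $\alpha\operatorname{Var}_{x_t}(Ay_t)$. Let $\mathbb Q$ be the resulting law of play. Multiplying conditional second moments gives
$$\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le(1+C\alpha^2)^T\le\exp(C\lambda^2).$$

The random variable $\big(\Gamma_T-\frac1T\sum_t\operatorname{Var}_{x_t}(a_{j_t})\big)^+$ is bounded. By (11), it is at most $C(G^*-G(P)+1)/\sqrt T$, so its $\mathbb P$-mean tends to $0$. By the Cauchy–Schwarz inequality, so does its $\mathbb Q$-mean. Thus
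$$\Gamma_T\le\frac1T\,\mathbb E_{\mathbb Q}\sum_t\sum_jy_{j,t}\operatorname{Var}_{x_t}(a_j)+o(1). \tag{12}$$

Next, apply safety to the opponent who plays in this way before stage $t$ and plays $x^*$ afterwards. By (11),
$$\frac1\eta\,\mathbb E_{\mathbb Q}\Phi(x_t)+\alpha\,\mathbb E_{\mathbb Q}\sum_{\tau<t}\operatorname{Var}_{x_\tau}(Ay_\tau)\le C\sqrt T\qquad(t\le T+1), \tag{13}$$
where $C$ does not depend on $\lambda$.

For each integer $\lambda$, choose a horizon $T_\lambda\ge\lambda$ for which the error in (12) is at most $1/\lambda$. Let $\nu_\lambda$ be the $\mathbb Q$-law of $(x_t,y_t)$ at a uniformly random stage. Let $\nu$ be a weak limit point of $\nu_\lambda$ on the product of the closed simplices. By (13) and the lower semicontinuity of $\Phi$,
$$\int\Phi(x)\,d\nu<\infty,\qquad\int\operatorname{Var}_x(Ay)\,d\nu=0.$$
So $\nu$-almost surely $x$ is interior and $Ay$ is a constant vector. The constant is $x^{*\top}Ay=v$, and hence $y=y^*$. The mean $\bar x$ of $x$ under $\nu$ is interior. By (12) and concavity, $\liminf_T\Gamma_T\le\int V\,d\nu\le V(\bar x)$. ∎

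*Proof of Theorem 5.1.* (i) The lower bound follows from Lemmas 5.1 and 5.2. For the upper bound, playing $y^*$ gives $\Pi_T\le G^*=O(\sqrt T)$.

(ii) Suppose that all $\omega_{jk}$ vanish at an interior point $x$. Since $Ay^*$ is constant,
$$0=\sum_ky_k^*\omega_{jk}(x)=-\sum_ky_k^*\kappa_x(a_j,a_k,a_k).$$
The right side is the derivative of $V$ along the flow of action $j$. These flows span the tangent space of the simplex, so $x$ is a critical point of $V$.

On the hyperplane $\sum_ix_i=1$, the quadratic function
$$V(x)=\sum_jy_j^*\Big(\sum_ix_ia_{ij}^2-(x^\top a_j)^2\Big)$$
is strictly concave, by the spanning property. So it has a unique critical point $x^V$. Both $y^*$ and $x^V$ are obtained from nonsingular linear systems. Hence $\omega_{12}(x^V)$ is a rational function of $A$, defined on all completely mixed games. The game is twisted whenever this function is nonzero.

It remains to find one game where it is nonzero. Take the columns $a_j=\mathbf e_j-\mathbf e_{j+1}$, where $\mathbf e_j$ are the unit vectors and indices are taken modulo $n$. The unique equilibrium is uniform, and by symmetry so is $x^V$. For $n\ge3$, the supports of $a_1$ and $a_2$ meet only in coordinate $2$, which gives $\omega_{12}(x^V)=2/n$. For $n=3$ this game is Rock-Paper-Scissors. ∎

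Although a fixed fraction of the gain is lost in these games, Kelly betting keeps another fixed fraction.

**Proposition 5.1.** *In every completely mixed game and for every real $\beta$, some $T^\beta$-safe strategy earns against Hedge a surplus of at least*
$$\frac{\Phi(x_1)}\eta+\frac{\eta T}2V(x^*)-o(\sqrt T)=\Theta(\sqrt T).$$

*Proof.* Let $z(x)\in\mathbf 1^\perp$ solve $(Az)_i=x_i/x_i^*-1$ for all $i$. Starting from $\rho_1=T^\beta$, play
$$y_t=y^*+\lambda_t\rho_tz(x_t),\qquad \rho_{t+1}=\rho_t+(Ay_t)_{i_t}-v,$$
where $\lambda_t\le1$ is the largest number for which $y_t$ is a distribution. Then $\rho_{t+1}=\rho_t(1-\lambda_t+\lambda_tx_{i_t,t}/x^*_{i_t})>0$, so the strategy is $T^\beta$-safe.

Against Hedge, the conditional stage surplus is at least $\lambda_t\rho_t\|x_t-x^*\|_1^2\ge0$. If $\lambda_t<1$, then $y_t$ lies on the boundary of the simplex, so this surplus is at least $c\|x_t-x^*\|_1$. The total expected surplus is at most $G^*=O(\sqrt T)$.

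The conditional mean increment of $\ln\rho_t$ is nonnegative. If $\lambda_t=1$, it is at least $\frac12\|x_t-x^*\|_1^2$, by Pinsker's inequality. Its expected total is at most $\ln(1+G^*/T^\beta)=O(\ell)$. Combining the two kinds of stages gives
$$\mathbb E\sum_t\|x_t-x^*\|_1=O(\sqrt{T\ell}). \tag{14}$$

The increments of $\Phi(x_t)$ are $O(\eta)$ and have conditional mean at most $C\eta^2$. Since $\Phi\ge0$, this gives $\mathbb E\Phi(x_t)^2\le C$. By (14), there is a deterministic time $t\ge T-T^{9/10}$ with $\mathbb E\|x_t-x^*\|_1=o(1)$. Therefore $\mathbb E\Phi(x_t)=o(1)$.

Let $N$ be the vector of Y's action counts before $t$. Then $A(N-(t-1)y^*)$ lies in $(x^*)^\perp$ and equals $-\eta^{-1}\ln x_t$ modulo $\mathbf 1$. Hence $\|N-(t-1)y^*\|_1\le C(1+\Phi(x_t))/\eta$. With (14), this gives
$$\mathbb E\sum_{\tau<t}\operatorname{Var}_{x_\tau}(a_{j_\tau})=TV(x^*)+o(T).$$
Apply (11) at time $t$, and note that the later stages add a nonnegative expected surplus. Finally, $V(x^*)>0$ because some column is not constant. ∎

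## 6 Some Discussions on Assumptions

This section concerns $2\times2$ games, where $G^*=\Theta(\sqrt T)$.

### 6.1 If No Risk Is Allowed

The budget in Theorem 4.1 cannot be taken to be zero. In the notation of Lemma 4.3,
$$0\le\mathbb E[r_{t+1}\mid\mathcal F_t,\varepsilon_t]\le r_t+(\varepsilon_t-m)u_t$$
for both values of $\varepsilon_t$. So $r_t=0$ forces $u_t=0$ and $r_{t+1}=0$ almost surely. A $0$-safe strategy therefore always plays $y^*$. Hence $\Pi_T(0)=G^*=\Theta(\sqrt T)$, whereas $\Pi_T(T^{-k})\to0$ for every $k>0$.

### 6.2 If Player Y Ignores the Actions of Player X

Randomization alone is not enough. Suppose that $u_t$ depends only on Y's own past actions. Then the law of the stakes is the same against every opponent. By choosing $\varepsilon_t$ with the sign opposite to $u_t$, X inflicts a loss of at least $(\frac12-m)\,\mathbb E\sum|u_t|$. The surplus against Hedge is at most $\mathbb E\sum|u_t|$. So a $B$-safe strategy of this kind earns only $O(B)$. In particular, every fixed action sequence risks $\Theta(T)$.

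## 7 Conclusion and Future Work

We determined what it costs to exploit Hedge while guarding against all other opponents. In the $2\times2$ games of Guo and Mu, the periodic optimum can be matched to within $\Theta(\ln T/\sqrt T)$ at any polynomially small risk, and Kelly betting attains the optimal constant. In almost every larger completely mixed game, a fixed fraction of the gain must be given up, even with a risk budget of order $\sqrt T$.

Several questions remain open. We have not determined the constant in Theorem 5.1, even for Rock-Paper-Scissors. We also do not know which untwisted games with more than two actions have a vanishing price. Finally, Theorem 4.1 does not cover budgets smaller than every power of $T$, where the price must eventually rise to the value $\Theta(\sqrt T)$ of Section 6.1.

## References

[1] X. Guo and Y. Mu. The optimal strategy against Hedge algorithm in repeated games. arXiv:2312.09472, 2023.

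[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[3] Y. Deng, J. Schneider and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

[4] X. Guo, Y. Mu and X. Yang. Periodicity in Hedge-myopic system and an asymmetric NE-solving paradigm for two-player zero-sum games. arXiv:2403.04336, 2024.

[5] A. Assos, Y. Dagan and C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. *NeurIPS*, 2024.

[6] Y. Su and E.-V. Vlatakis-Gkaragkounis. No coin left behind: Maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129, 2026.

[7] M. Johanson, M. Zinkevich and M. Bowling. Computing robust counter-strategies. *NIPS*, 2007.

[8] T. Li, T. Handina, S. Ren and A. Wierman. Safe exploitative play with untrusted type beliefs. arXiv:2411.07679, 2024.

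[9] S. Ganzfried and T. Sandholm. Safe opponent exploitation. *ACM Transactions on Economics and Computation*, 3, 2015.

[10] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

[11] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

[12] A. Müller, J. Schneider, S. Skoulakis, L. Viano and V. Cevher. Best of both worlds: Regret minimization versus minimax play. *ICML*, 2025.

[13] J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35, 1956.

[14] S. Bittanti, G. Fronza and G. Guardabassi. Periodic control: A frequency domain approach. *IEEE Transactions on Automatic Control*, 18, 1973.
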